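# Convex multiplicative programming without vertex enumeration: a randomized algorithm that competes with the smallest outer approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimization of a product of $m$ positive convex functions on a compact convex set is considered. A randomized algorithm is proposed whose only subproblems are exact minimizations of weighted sums of the factors. With probability at least $1-\eta$ it finds a point whose value is within a factor $e^{\epsilon}$ of the global minimum. The expected number of subproblems is $O(V_{\epsilon/m}J^2\ln(J/\eta))$, with an absolute constant. Here $J=O(m\ln(mL/\epsilon))$, $L\ge 1$ bounds the logarithm of the ratio between the initial upper and lower bounds, and $V_{\epsilon/m}$ is the least number of vertices of an outer approximation whose lower bound is within a factor $e^{\epsilon/m}$ of the minimum. The algorithm does not need to know this number. Linear dependence on it is unavoidable for methods that access the problem only through weighted sums.

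**Keywords** Global optimization · Multiplicative programming · Outer approximation · Sequential Monte Carlo · Output-sensitive complexity

## 1 Introduction

The subject of this paper is the global minimization of a product of $m$ convex functions that are positive on a compact convex set. The problem arises when several costs are aggregated by multiplication. It is NP-hard already for two affine factors [18].

Many exact methods refine a polytope in a space of dimension $m$ [16,4,23]. Our starting point is the algorithm of Oliveira and Ferreira [20]. It obtains cuts by minimizing weighted sums of the factors, and it solves a master problem by listing the vertices of the current polytope. The first polytope already has $2^m$ vertices. The main result, [20, Theorem 7], states that all limit points of the master solutions are optimal. It bounds neither the number of weighted sums nor the number of vertices.

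Quantitative results are available for fixed $m$. The approximation schemes in [10,19] solve a number of subproblems that is a power of $1/\epsilon$, with an exponent linear in $m$. A worst-case estimate for branch and bound is given in [12], and a smoothed analysis for objectives of constant rank in [15]. Outer approximation methods for convex vector optimization reach error $\epsilon$ after $O(\epsilon^{-(m-1)/2})$ cuts [3,2]; see [21] for a related bound in DC programming. In the linear case the extreme efficient outcomes can be listed in time polynomial in their number and the input size, but the degree grows with $m$ [6].

The closest result known to us that is polynomial in the dimension is in [5]. There a polytope with $k$ vertices in $\mathbb R^m$ is approximated to within $\delta$ times its diameter by $(mk)^{\mathrm{poly}(1/\delta)}$ random linear optimizations.

The method proposed here needs no master problem. Let $V_\tau$ be the least number of vertices of an outer approximation whose lower bound is within a factor $e^\tau$ of the minimum. Theorem 7 shows that a point within a factor $e^\epsilon$ of the minimum is found, with probability at least $1-\eta$, after an expected number

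$$O\big(V_{\epsilon/m}\,J^2\ln(J/\eta)\big),\qquad J=O\big(m\ln(mL/\epsilon)\big),\tag{1}$$

of weighted sum minimizations. The parameter $L$ is the initial logarithmic gap, and the constants are absolute. The problem is only required to satisfy the assumptions of [20].

Thus, on every instance, the cost exceeds by at most $m^2$ times logarithmic factors the number of vertices needed to reach the gap $\epsilon/m$ *with the best possible cuts*. For linear problems with rational data, an exact optimum is obtained from a number of linear programs that is linear in the number of extreme efficient outcomes and polynomial in the input length, with $m$ part of the input. We know of no earlier bound that is simultaneously polynomial in $m$, in $\ln(1/\epsilon)$ and in the number of vertices.

Three restrictions should be noted. The number $V_{\epsilon/m}$ may itself be exponentially large. Subproblems are assumed to be solved exactly, and arithmetic and sampling are over the reals. Finally, the answer is correct with high probability; it becomes certain if a larger sample is taken and a master problem is solved at the end.

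The algorithm is a sequential Monte Carlo sampler [8], related to the scheme of [1]. The use of martingales for such samplers is standard [7], and the geometric schedule is familiar from simulated annealing [13]. Existing guarantees for multimodal sampling [9,17,11] rely on mixing within the modes. No mixing estimate is used here. Instead, the product objective associates a martingale with every point of the outcome space. The martingale of an optimal point shows that the sample does not lose the optimum, and those of the vertices of an unknown outer approximation bound the sample size.

Section 2 defines $V_\tau$ and relates the problem to gamma distributions. The algorithm and the main theorem are developed in Sect. 3. Linear problems, comparisons and lower bounds occupy Sect. 4, and Sect. 5 closes the paper.

*Notation.* We write $\mathbb R^m_+$ and $\mathbb R^m_{++}$ for the nonnegative and positive orthants. Vector inequalities and the product $w\circ\xi$ are taken by components. A $\mathrm{Gamma}(a)$ variable has density $t^{a-1}e^{-t}/\Gamma(a)$ for $t>0$. Functions under an integral are assumed measurable.

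## 2 Preliminary results

Let $m\ge2$, let $\Omega\subset\mathbb R^n$ be nonempty, compact and convex, and let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and positive on $\Omega$. The problem is

$$(P_M)\ \left|\ \text{minimize } v(x):=\prod_{i=1}^m f_i(x)\quad\text{subject to } x\in\Omega .\right.$$

Put $u(y):=\prod_i y_i$, $\mathcal Y:=f(\Omega)$ and $\mathcal F:=\mathcal Y+\mathbb R^m_+$. On $\mathbb R^m_{++}$ the function $u$ is increasing and $\ln u$ is concave. Let $u^\star$ be the optimal value, and fix $y^\star\in\mathcal Y$ with $u(y^\star)=u^\star$.

For a weight $w\in\mathbb R^m_+$, let $x(w)$ be a solution and $h(w)$ the value of the convex problem

$$(P_W)\ \left|\ \text{minimize }\langle w,f(x)\rangle\quad\text{subject to } x\in\Omega .\right.$$

The *cut* $\langle w,y\rangle\ge h(w)$ is valid on $\mathcal F$. Solving $(P_W)$ for the $m$ unit vectors gives $\underline y_i:=\min_\Omega f_i$ and $m$ feasible points. Let $U_0$ be the least value of $v$ at these points, and define

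$$L:=\max\{1,\ \ln(U_0/u(\underline y))\}.$$

Throughout, $0<\epsilon\le1$. A point $x\in\Omega$ is called *$\epsilon$-optimal* if $v(x)\le e^\epsilon u^\star$.

For $\tau\ge0$, a polytope $\mathcal P\subset\mathbb R^m_{++}$ is a *$\tau$-enclosure* if

$$\mathcal Y\subset\mathcal P+\mathbb R^m_+\qquad\text{and}\qquad \min_{y\in\mathcal P}u(y)\ge e^{-\tau}u^\star .$$

Let $V_\tau$ be the least number of vertices of a $\tau$-enclosure, with $V_\tau=\infty$ if none exists.

The first condition holds whenever $\mathcal P$ contains all efficient, that is, componentwise minimal, points of $\mathcal Y$. This is the case for the polytopes of [20] when the initial box is chosen as suggested in Sect. 3.3 of that paper. Such a method therefore lists at least $V_\tau$ vertices by the time its lower bound reaches $e^{-\tau}u^\star$, however its cuts are selected. The next theorem gives other upper bounds on $V_\tau$. Part ii) covers the leaves of a simplicial branch-and-bound tree.

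**Theorem 1**

i) *If $\mathcal F$ is a polyhedron, then $V_\tau\le V_0$, and $V_0$ is at most the number of vertices of $\mathcal F$.*

ii) *Suppose that $T$ simplices $\Delta_j\subset\mathbb R^m_{++}$ cover $\mathcal Y$. Let $A_j$ be an affine function equal to $\ln u$ at the vertices of $\Delta_j$. If $A_j\ge\ln u^\star-\tau$ on $\mathcal Y\cap\Delta_j$ for every $j$, then $V_\tau\le(m+1)^2T$.*

iii) *For every $\tau>0$, $V_\tau\le\big(2+\tfrac L2\sqrt{m/\tau}\big)^{m-1}$.*

*Proof* i) The recession cone of $\mathcal F$ is $\mathbb R^m_+$. Hence the convex hull of the vertices of $\mathcal F$ is a $0$-enclosure.

ii) The polytopes $\{y\in\Delta_j:A_j(y)\ge\ln u^\star-\tau\}$ cover $\mathcal Y$, and each has at most $m+1+\binom{m+1}2\le(m+1)^2$ vertices. By concavity, $\ln u\ge\ln u^\star-\tau$ on each of them, and so on the convex hull of their union.

iii) Put $\sigma:=2\sqrt{\tau/m}$. Let $\mathcal S$ consist of the points $s$ with $u(s)=e^{-\tau}u^\star$ and

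$$s_i\in\{\underline y_ie^{j\sigma}:\ j=0,1,\dots,\lceil L/\sigma\rceil\},\qquad i<m .$$

It has at most the stated number of points, and $u\ge e^{-\tau}u^\star$ on $\operatorname{conv}\mathcal S$.

Given $y\in\mathcal Y$, choose $z$ on the segment $[\underline y,y]$ with $u(z)=u^\star$. Then $0\le\ln(z_i/\underline y_i)\le L$. Choose $s\in\mathcal S$ at random by rounding each $z_i$, $i<m$, independently to one of its two neighbouring grid values, in such a way that $\mathbb Es_i=z_i$. Kantorovich's inequality gives $\mathbb E[s_i]\,\mathbb E[1/s_i]\le\cosh^2(\sigma/2)\le e^{\sigma^2/4}$. Therefore

$$\mathbb Es_m=e^{-\tau}u^\star\prod_{i<m}\mathbb E[1/s_i]\le e^{-\tau+(m-1)\sigma^2/4}z_m\le z_m .$$

Thus $y\ge z\ge\mathbb Es\in\operatorname{conv}\mathcal S$. □

It is classical that $(P_W)$ solves $(P_M)$ when $w_i$ is proportional to $1/y^\star_i$ [14,16]. We need a random and approximate form of this fact. For $a>0$ and $y\in\mathbb R^m_{++}$, let $\gamma_{a,y}$ be the distribution on $\mathbb R^m_{++}$ with density

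$$\Gamma(a)^{-m}\,u(y)^a\,u(w)^{a-1}e^{-\langle w,y\rangle}.\tag{2}$$

Under $\gamma_{a,y}$ the variables $w_iy_i$ are independent and $\mathrm{Gamma}(a)$. In particular,

$$\gamma_{a,y}*\gamma_{b,y}=\gamma_{a+b,y}.\tag{3}$$

Define

$$\mathcal G_y:=\{w\in\mathbb R^m_{++}:\ (\langle w,y\rangle/m)^m\le e^\epsilon u(w)u(y)\}.$$

**Theorem 2** *Let $y\in\mathbb R^m_{++}$.*

i) *If $w\in\mathcal G_y$ and $h(w)\le\langle w,y\rangle$, then $v(x(w))\le e^\epsilon u(y)$.*

ii) *If $a\ge2m/\epsilon$, then $\gamma_{a,y}(\mathcal G_y)\ge1/2$.*

*Proof* i) The arithmetic–geometric mean inequality gives

$$u(w)v(x(w))\le(h(w)/m)^m\le(\langle w,y\rangle/m)^m\le e^\epsilon u(w)u(y).$$

ii) Let $w\sim\gamma_{a,y}$ and $s_i:=w_iy_i/a$, so that $\mathbb Es_i=1$. Then $w\in\mathcal G_y$ if and only if the nonnegative variable

$$q:=m\ln\Big(\frac1m\sum_is_i\Big)-\sum_i\ln s_i$$

is at most $\epsilon$. The first term has nonpositive mean by Jensen's inequality. Let $\psi:=(\ln\Gamma)'$. Convexity of $\ln\Gamma$ gives $\psi(a)+1/a=\psi(a+1)\ge\ln a$, whence $-\mathbb E\ln s_i=\ln a-\psi(a)\le1/a$. So $\mathbb Eq\le m/a\le\epsilon/2$, and Markov's inequality concludes the proof. □

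## 3 The sampling approach

By Theorem 2 it would suffice to draw weights from $\gamma_{a,y^\star}$ with $a\ge2m/\epsilon$. Since $y^\star$ is unknown, we consider instead

$$\Gamma(a)^{-m}(u^\star)^a\,u(w)^{a-1}e^{-h(w)}.\tag{4}$$

Up to a constant factor, this function can be evaluated by solving $(P_W)$. It is at least the density of $\gamma_{a,y^\star}$. It is at most $e^{a\tau}$ times the sum of the densities of $\gamma_{a,s}$ over the vertices $s$ of any $\tau$-enclosure. The optimum thus accounts for a share of at least $e^{-a\tau}/V_\tau$ of the integral of (4). The algorithm follows (4) with a population of weights as $a$ increases.

### 3.1 Weight update

By (3), adding an independent vector with law $\gamma_{b,y}$ turns $\gamma_{a,y}$ into $\gamma_{a+b,y}$. We need a single random increment that imitates this for all $y$ at once.

Given $a,b>0$, let $\xi_i:=\alpha_i/(2\beta_i)$, $i=1,\dots,m$, where $\alpha_i\sim\mathrm{Gamma}(b)$ and $\beta_i\sim\mathrm{Gamma}(a/2)$ are all independent. The increment of $w$ will be $w\circ\xi$. Put

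$$c:=\frac{\Gamma(a/2)}{2^b\,\Gamma(a/2+b)},\qquad \rho(w,\xi):=\prod_{i=1}^mc\,w_i^b(1+2\xi_i)^{a/2+b},\tag{5}$$

and, for $w,y\in\mathbb R^m_{++}$,

$$\Lambda_y(w,\xi):=u(y)^be^{-\langle w\circ\xi,y\rangle}\rho(w,\xi),\qquad \chi_y(w):=\mathbb E\big[\Lambda_y(w,\xi)^2\big].$$

**Theorem 3** *For every $y\in\mathbb R^m_{++}$:*

i) *$\mathbb E[\Lambda_y(w,\xi)\varphi(w\circ\xi)]=\int\varphi\,d\gamma_{b,y}$ for all $w\in\mathbb R^m_{++}$ and all $\varphi\ge0$;*

ii) *$\int\chi_y\,d\gamma_{a,y}\le(1+2b/a)^m$.*

*Proof* i) Since $2\xi_i$ is a ratio of independent gamma variables, $\xi_i$ has density

$$\frac{t^{b-1}(1+2t)^{-a/2-b}}{c\,\Gamma(b)},\qquad t>0.$$

Multiplication by the $i$-th factor of $\rho$ leaves $w_i^bt^{b-1}/\Gamma(b)$. After the substitution $z=w\circ\xi$, the expectation becomes the integral of $\varphi(z)$ against $\Gamma(b)^{-m}u(y)^bu(z)^{b-1}e^{-\langle z,y\rangle}$.

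ii) With $s_i:=w_iy_i$,

$$\Lambda_y^2=\prod_ic^2s_i^{2b}e^{-2s_i\xi_i}(1+2\xi_i)^{a+2b}.$$

Fix $\xi$ and integrate first over the independent variables $s_i\sim\mathrm{Gamma}(a)$. We have

$$\mathbb E\big[s_i^{2b}e^{-2s_i\xi_i}\big]=\frac{\Gamma(a+2b)}{\Gamma(a)}(1+2\xi_i)^{-a-2b},$$

so the dependence on $\xi$ cancels. The integral in ii) is therefore $\kappa^m$, where $\kappa:=c^2\Gamma(a+2b)/\Gamma(a)$.

Put $t:=a/2$ and $R(t):=\Gamma(t+1)/\Gamma(t+\frac12)$. The duplication formula $\Gamma(2t)=2^{2t-1}\Gamma(t)\Gamma(t+\frac12)/\sqrt\pi$ yields

$$\kappa=\frac{\Gamma(t)\,\Gamma(t+b+\frac12)}{\Gamma(t+b)\,\Gamma(t+\frac12)}=\frac{t+b}{t}\cdot\frac{R(t)}{R(t+b)}.$$

The function $R$ is increasing because $\ln\Gamma$ is convex. Hence $\kappa\le1+2b/a$. □

### 3.2 Lower estimates

Define

$$a_k:=\frac1L\Big(1+\frac1{2m}\Big)^k,\qquad b_k:=a_{k+1}-a_k=\frac{a_k}{2m},$$

and let $J$ be the least integer with $a_J\ge2m/\epsilon$. Then

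$$2m\ln(2mL/\epsilon)\le J\le1+(2m+1)\ln(2mL/\epsilon).\tag{6}$$

The following algorithm takes an integer $K\ge1$. Its generation $k$ consists of $N$ weights $w^{k,j}$ with positive masses $\mu^{k,j}$. It returns a number $\ell$, which will replace the lower bound of the master problem.

**Algorithm $B_1$**

**Step 0:** Set $N:=350JK$ and $k:=0$. For $j=1,\dots,N$, draw $w^{0,j}$ independently from $\gamma_{a_0,\underline y}$ and set

$$\mu^{0,j}:=u(\underline y)^{-a_0}e^{\langle w^{0,j},\underline y\rangle}.$$

**Step 1:** Solve $(P_W)$ for each $w^{k,j}$ and compute

$$Z_k:=\frac1N\sum_{j=1}^N\mu^{k,j}e^{-h(w^{k,j})}.$$

If $k=J$, return $\ell:=\min_{0\le i<J}(K/Z_i)^{1/a_i}$ and stop.

**Step 2:** Do the following independently for $j=1,\dots,N$. Select a parent $w=w^{k,p}$ with probability $\mu^{k,p}e^{-h(w^{k,p})}/(NZ_k)$. Draw $\xi$ as in Sect. 3.1, with $(a,b)=(a_k,b_k)$, and set

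$$w^{k+1,j}:=w+w\circ\xi,\qquad\mu^{k+1,j}:=Z_k\,e^{h(w)}\rho(w,\xi).$$

Then increase $k$ by one and go to Step 1.

A run solves $(J+1)N$ problems $(P_W)$. Let $\mathbb E_k$ denote expectation conditional on generations $0,\dots,k$. For $y\in\mathbb R^m_{++}$ and $\varphi\ge0$, define

$$S^y_k(\varphi):=\frac1N\sum_{j=1}^N\mu^{k,j}\,u(y)^{a_k}e^{-\langle w^{k,j},y\rangle}\varphi(w^{k,j}),$$

$$T^y_k\varphi(w):=\int\varphi(w+z)\,\gamma_{b_k,y}(dz).$$

These quantities serve only in the analysis. They show that the same population, suitably reweighted, represents $\gamma_{a_k,y}$ for every $y$.

**Theorem 4** *For all $y\in\mathbb R^m_{++}$ and $\varphi\ge0$,*

$$\mathbb E_kS^y_{k+1}(\varphi)=S^y_k(T^y_k\varphi)\quad(k<J),\qquad \mathbb ES^y_k(\varphi)=\int\varphi\,d\gamma_{a_k,y}\quad(k\le J).$$

*In particular, $S^y_k(1)$, $k=0,\dots,J$, is a nonnegative martingale with mean one.*

*Proof* Given generations $0,\dots,k$, the quantity $S^y_{k+1}(\varphi)$ is the average of $N$ independent copies of

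$$Z_k\,u(y)^{a_k}e^{h(w)-\langle w,y\rangle}\,\Lambda_y(w,\xi)\,\varphi(w+w\circ\xi),\tag{7}$$

where $w$ is the random parent. By Theorem 3 i), averaging over $\xi$ replaces the last two factors by $T^y_k\varphi(w)$. Averaging over the parent then cancels $Z_ke^{h(w)}$ and gives $S^y_k(T^y_k\varphi)$.

The second identity holds for $k=0$ by (2) and the choice of $\mu^{0,j}$. It follows for all $k$ by induction, using the first identity and (3). □

The next result is the key estimate. It says that a point with $u(y)\le\ell$ is unlikely to satisfy all cuts of a run unless the run finds a nearly as good feasible point.

**Theorem 5** *Fix $y\ge\underline y$ with $u(y)\le U_0$. Let $\mathcal E_y$ be the event that a run of $B_1$ has all of the following properties:*

a) *$\ell\ge u(y)$;*

b) *$h(w^{k,j})\le\langle w^{k,j},y\rangle$ for all $k$ and $j$;*

c) *no weight $w^{J,j}$ lies in $\mathcal G_y$.*

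*Then $\Pr(\mathcal E_y)\le1/16$ for every $K\ge1$.*

*Proof* Let $\varphi_J$ be the indicator function of $\mathcal G_y$, and put $\varphi_k:=T^y_k\varphi_{k+1}$ for $k=J-1,\dots,0$. Then $0\le\varphi_k\le1$. By Theorems 4 and 2 ii), $M_k:=S^y_k(\varphi_k)$ is a martingale with mean $\bar M:=\gamma_{a_J,y}(\mathcal G_y)\ge1/2$.

The variable $M_0$ is the average of $N$ independent nonnegative terms with mean $\bar M\le1$. Since $y\ge\underline y$, each term is at most $(u(y)/u(\underline y))^{1/L}\le e$. Hence

$$\mathbb E(M_0-\bar M)^2\le e/N.\tag{8}$$

For $k<J$, let $I_k$ be the indicator of the event that $u(y)^{a_k}Z_k\le K$ and $h(w^{k,j})\le\langle w^{k,j},y\rangle$ for all $j$. It is determined by generations $0,\dots,k$. Bounding the conditional variance of (7) by its second moment, and using $\varphi_{k+1}\le1$, we obtain

$$\begin{aligned}
N\,\mathbb E_k(M_{k+1}-M_k)^2&\le\sum_{p=1}^N\frac{\mu^{k,p}e^{-h(w^{k,p})}}{NZ_k}\,Z_k^2\,u(y)^{2a_k}e^{2h(w^{k,p})-2\langle w^{k,p},y\rangle}\chi_y(w^{k,p})\\
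&=u(y)^{a_k}Z_k\;S^y_k\big(e^{h-\langle\cdot,y\rangle}\chi_y\big).
\end{aligned}$$

Here $\chi_y$ corresponds to $(a,b)=(a_k,b_k)$. When $I_k=1$, the last expression is at most $K\,S^y_k(\chi_y)$. Theorems 4 and 3 ii) give $\mathbb ES^y_k(\chi_y)\le(1+1/m)^m\le e$. Consequently,

$$\mathbb E\big[I_k(M_{k+1}-M_k)^2\big]\le eK/N.\tag{9}$$

Now set

$$D:=M_0-\bar M+\sum_{k=0}^{J-1}I_k(M_{k+1}-M_k).$$

Its terms are square integrable martingale differences, and hence orthogonal. By (8) and (9),

$$\mathbb ED^2\le e(1+JK)/N\le2e/350.$$

On $\mathcal E_y$, properties a) and b) give $I_k=1$ for all $k<J$, and c) gives $M_J=0$. Thus $D=-\bar M\le-1/2$ on $\mathcal E_y$. Chebyshev's inequality yields $\Pr(\mathcal E_y)\le8e/350<1/16$. □

It remains to show that $\ell$ reaches $u^\star$ once $K$ is of the order of the size of some enclosure. Define

$$V:=\inf_{\tau\ge0}e^{2m\tau/\epsilon}V_\tau,\qquad\text{so that}\qquad1\le V\le e^2V_{\epsilon/m}.\tag{10}$$

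**Theorem 6** *A run of $B_1$ satisfies $\Pr(\ell<u^\star)\le V/K$.*

*Proof* Let $\mathcal S$ be the vertex set of a $\tau$-enclosure. For every $w\ge0$ we have $h(w)\ge\min_{s\in\mathcal S}\langle w,s\rangle$, and therefore $e^{-h(w)}\le\sum_{s\in\mathcal S}e^{-\langle w,s\rangle}$. Moreover, $u^\star\le e^\tau u(s)$ for $s\in\mathcal S$, and $a_k<2m/\epsilon$ for $k<J$. It follows that

$$(u^\star)^{a_k}Z_k\le e^{2m\tau/\epsilon}\sum_{s\in\mathcal S}S^s_k(1),\qquad k<J.$$

By Theorem 4, the right-hand side is a nonnegative martingale with mean $e^{2m\tau/\epsilon}|\mathcal S|$. If $\ell<u^\star$, it exceeds $K$ for some $k<J$. By Doob's maximal inequality, this has probability at most $e^{2m\tau/\epsilon}|\mathcal S|/K$. Taking the infimum over $\tau$ and $\mathcal S$ completes the proof. □

### 3.3 Global algorithm

Since $V$ is unknown, $K$ is doubled until the lower estimates come within the tolerance of the best value found. Let $0<\eta\le1/2$.

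**Algorithm $B_2$**

**Step 0:** Compute $\underline y$, $U_0$, $L$ and $J$, and set $r:=1$.

**Step 1:** Make $t_r:=\lceil\log_2(16r^2/\eta)\rceil$ independent runs of $B_1$ with $K=2^r$. Let $\hat x$ be the best of all points $x(w)$ found so far, including those of Step 0, and put $U:=v(\hat x)$.

**Step 2:** If at least half of these $t_r$ runs returned $\ell\ge e^{-\epsilon}U$, return $\hat x$ and stop. Otherwise increase $r$ by one and go to Step 1.

At termination, let

$$\mathcal Q:=\{y\ge\underline y:\ \langle w,y\rangle\ge h(w)\text{ for all weights }w\text{ used}\}.$$

This polyhedron contains $\mathcal F$. The algorithm does not compute its vertices.

**Theorem 7** *For every problem $(P_M)$ as in Sect. 2, every $0<\epsilon\le1$ and every $0<\eta\le1/2$, Algorithm $B_2$ stops with probability one. Moreover:*

i) *the expected number of problems $(P_W)$ solved is at most $C\,VJ^2\ln(J/\eta)$, where $C$ is an absolute constant, $V\le e^2V_{\epsilon/m}$ and $J\le1+(2m+1)\ln(2mL/\epsilon)$;*

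ii) *with probability at least $1-\eta$, the point $\hat x$ is $\epsilon$-optimal;*

iii) *with probability at least $1-\eta(1+mL/\epsilon)^m$, the cuts prove that $\hat x$ is $2\epsilon$-optimal, in the sense that $u(y)\ge e^{-2\epsilon}v(\hat x)$ for all $y\in\mathcal Q$.*

*Proof* After Step 0, the weights and the number $\ell$ of a run depend only on $h$ and on the random choices of that run. We may therefore regard the runs of all stages $r$ as generated independently in advance.

i) Put $r_0:=\lceil\log_2(16V)\rceil$. Call a run *good* if $\ell\ge u^\star$ and $\mathcal E_{y^\star}$ does not occur. By Theorems 5 and 6, a run of stage $r\ge r_0$ is good with probability at least $7/8$.

A good run has properties a) and b) for $y^\star$, so it fails c). Theorem 2 i) then gives $U\le e^\epsilon u^\star\le e^\epsilon\ell$. Hence the algorithm passes beyond a stage $r\ge r_0$ only if more than half of its runs are not good. This has probability at most

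$$2^{t_r}8^{-t_r/2}=2^{-t_r/2}\le1/4.$$

Stage $r_0+i$ is thus reached with probability at most $4^{-i}$, which also proves termination.

Stage $r$ solves $350J(J+1)2^rt_r$ problems, and $t_{r_0+i}\le t_{r_0}+2i$. The expected total is at most

$$m+350J(J+1)\,2^{r_0}\Big(2t_{r_0}+\sum_{i\ge1}2^{-i}(t_{r_0}+2i)\Big)=O(VJ^2t_{r_0}).$$

Theorem 1 iii) and (10) give $V\le e^2(2mL/\epsilon)^{m-1}$. By (6), $r_0=O(J)$, and so $t_{r_0}=O(\ln(J/\eta))$.

ii) Fix $y\ge\underline y$ with $u(y)\le U_0$. We claim that, at termination,

$$\Pr\big(y\in\mathcal Q\ \text{ and }\ u(y)<e^{-\epsilon}U\big)\le\eta.\tag{11}$$

Suppose that this event occurs and that $r$ is the last stage. Every run of that stage with $\ell\ge e^{-\epsilon}U$ has properties a) and b) for $y$. It also has property c), since otherwise Theorem 2 i) would give $U\le e^\epsilon u(y)$. Thus $\mathcal E_y$ occurs in at least half of the runs of stage $r$. By Theorem 5, this has probability at most

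$$2^{t_r}16^{-t_r/2}=2^{-t_r}\le\eta/(16r^2).$$

Summation over $r$ proves (11). Since $y^\star$ always lies in $\mathcal Q$, the choice $y=y^\star$ proves ii).

iii) Suppose that some $y\in\mathcal Q$ has $u(y)<e^{-2\epsilon}U$. Round each $y_i$ up to the nearest number $z_i=\underline y_ie^{\nu_i\epsilon/m}$ with $\nu_i$ a nonnegative integer. Then $z\in\mathcal Q$ and $u(z)<e^{-\epsilon}U\le U_0$. Every grid point with $u(z)\le U_0$ has $\nu_i\le mL/\epsilon$ for all $i$, so there are at most $(1+mL/\epsilon)^m$ of them. Applying (11) to each completes the proof. □

Besides solving $(P_W)$, the algorithm uses on average $O(m)$ operations per weight. This count includes arithmetic, evaluations of $\exp$, $\ln$ and $\Gamma$, and draws of gamma and uniform variables. The bound in i) therefore hides no enumeration. Convexity serves only to make $(P_W)$ tractable: Theorem 7 holds for any nonempty compact $\mathcal Y\subset\mathbb R^m_{++}$ over which weighted sums can be minimized.

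Part iii) gives a version that is never wrong. Take $\eta=\frac12(1+mL/\epsilon)^{-m}$, run $B_2$, and solve the master problem $\min\{u(y):y\in\mathcal Q\}$. Accept $\hat x$ if the minimum is at least $e^{-2\epsilon}U$, and start again otherwise. Since $\mathcal F\subset\mathcal Q$, an accepted point is $2\epsilon$-optimal with certainty. In expectation this version solves $O(VJ^3)$ problems $(P_W)$ and at most two master problems, whose own cost is not bounded here. Applying it with $\epsilon=2^{-k}$, $k=1,2,\dots$, produces a feasible sequence all of whose limit points are optimal. This is the conclusion of [20, Theorem 7], now with an explicit error and a subproblem count for each term.

## 4 Comparisons and lower bounds

For fixed $m$, $L$ and $\eta$, Theorem 1 iii) shows that (1) is at most $\epsilon^{-(m-1)/2}$ times logarithmic factors. Up to these factors, it is never worse than the order of the worst-case cut counts in [3,2]. For fixed $m$, the choice $\tau=\epsilon$ in (10) also allows a comparison with enclosures of the same tolerance $\epsilon$.

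For linear problems, the logarithmic dependence on $\epsilon$ yields exact solutions.

**Theorem 8** *Let the $f_i$ be affine and let $\Omega$ be a polytope given by inequalities, with rational data of total encoding length $B$. Suppose that the solver of $(P_W)$ returns vertices of $\Omega$. For a suitable $\epsilon$ depending only on $B$, Algorithm $B_2$ returns an exact global minimizer with probability at least $1-\eta$. The expected number of linear programs is at most $V_0\,B^{O(1)}\ln(1/\eta)$, where $V_0$ is at most the number of vertices of $\mathcal F$ and the exponent does not depend on $m$.*

*Proof* The vertices of $\Omega$ have encoding length polynomial in $B$ [22, Sect. 10.2]. Hence there is $b=B^{O(1)}$ such that the values of $v$ and of every $f_i$ at vertices are positive fractions with numerator and denominator at most $2^b$. In particular, $L\le(m+1)b$, and two distinct values of $v$ at vertices differ by a factor of at least $1+4^{-b}$.

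Since $\ln v$ is concave, $u^\star$ is attained at a vertex. For $\epsilon=4^{-b}/2$ we have $e^\epsilon<1+4^{-b}$, so every $\epsilon$-optimal vertex is optimal. Finally, $J=B^{O(1)}$ by (6), and Theorems 7 and 1 i) apply. □

This result cannot be obtained by first listing the vertices of $\mathcal F$ through weighted sums. To see this, let $m=2n\ge4$ and

$$f(x)=(2+x_1,\,2-x_1,\,\dots,\,2+x_n,\,2-x_n).$$

Let $\Omega$ be the unit ball of the $1$-norm. For $\sigma\in\{-1,1\}^n$, let $\Omega_\sigma$ be the convex hull of $\Omega$ and the exterior point $\sigma/(n-1)$. The map $f$ is injective and its components have constant sum, so these instances have different sets $\mathcal F$.

Here $(P_W)$ maximizes a linear function $\langle d,x\rangle$. The added point improves on $\Omega$ only if $\langle d,\sigma\rangle>(n-1)\|d\|_\infty$, which forces $d_i\sigma_i>0$ for all $i$. Each call on $\Omega$ thus rules out at most one $\Omega_\sigma$, and a listing procedure that is always correct needs $2^{m/2}$ calls. Yet all these instances have $V_0\le m+1$ and $L=O(m)$, so (1) is $m^3$ times logarithmic factors.

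The last theorem shows that the linear dependence on the number of vertices is optimal. It also shows that the least number of vertices cannot be replaced by any polynomial in the least number of cuts. The proof hides one good point among many and uses the averaging argument of [24].

**Theorem 9** *Let $m\ge2$ and $H\ge2$ be integers. There are $H$ linear multiplicative problems with $V_0\le H$ and $L=O(H)$, and exact solvers of $(P_W)$ for them, with the following property. Suppose that a randomized algorithm accesses an instance only through its solver and, on each instance, returns with probability at least $1/2$ a feasible point of value at most $2u^\star$. Then on some instance it makes at least $\frac14\lfloor H/4\rfloor$ calls in expectation.*

*If $m$ is even and $H=2^{m/2}$, the instances can be chosen so that $L=O(m)$ and $3m/2$ linear inequalities valid on $\mathcal F$ imply $u\ge u^\star$.*

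*Proof* Let $\mathcal S\subset\mathbb R^m_{++}$ consist of $H$ points with $u=1$, any two of which differ by a factor of at least $16$ in some coordinate. For distinct $s,s'\in\mathcal S$,

$$u\Big(\frac{s+s'}2\Big)=\prod_i\frac{s_i+s_i'}{2\sqrt{s_is_i'}}\ge\frac{17}8>2.$$

Let $f$ be the identity. For $s\in\mathcal S$, let $\Omega_s$ be the convex hull of $s$ and the midpoints of all pairs of distinct points of $\mathcal S$. Then $u^\star=1$, and $\operatorname{conv}\mathcal S$ is a $0$-enclosure.

The solver for $\Omega_s$ returns $s$ if $s$ is the unique minimizer of $\langle w,\cdot\rangle$ on $\mathcal S$. Otherwise some midpoint is at least as good as $s$, and the solver returns a best midpoint, selected by a rule that depends on $w$ alone.

Append to the algorithm one call with $w_i=1/\hat x_i$ whenever its output $\hat x$ is positive. If $\hat x$ is feasible and $u(\hat x)\le2$, the arithmetic–geometric mean inequality gives $u(x(w))\le u(\hat x)\le2$, so $x(w)=s$. The extended algorithm therefore receives the answer $s$ with probability at least $1/2$.

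Now draw $s$ uniformly from $\mathcal S$, and fix the random choices of the algorithm. Until $s$ is received, the calls follow a sequence that does not depend on $s$, and each call would reveal at most one element of $\mathcal S$. So $s$ is received within the first $\lfloor H/4\rfloor$ calls with probability at most $1/4$. With probability at least $1/4$ it is first received later, in which case the original algorithm makes at least $\lfloor H/4\rfloor$ calls. Averaging over $s$ gives the lower bound.

For the first assertion take $\mathcal S=\{(16^j,16^{-j},1,\dots,1):j=1,\dots,H\}$. For the second take $\mathcal S=\{(4,\frac14),(\frac14,4)\}^{m/2}$. The bounds on $L$ follow from the ranges of the coordinates. In the second case the inequalities $y_i\ge\frac14$ and $y_{2i-1}+y_{2i}\ge\frac{17}4$ are valid. Expanding $(y_{2i-1}-\frac14)(y_{2i}-\frac14)\ge0$ shows that they imply $y_{2i-1}y_{2i}\ge1$, and hence $u\ge1$. □

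## 5 Conclusions

A randomized algorithm for convex multiplicative programming has been built from the weighted sum subproblems of [20], with sampling in place of vertex enumeration. On every instance, its expected number of subproblems is at most $m^2$ times logarithmic factors times the number of vertices of the smallest $(\epsilon/m)$-enclosure. It stops without knowing that number, and no method based on weighted sums alone can improve the linear dependence on it in the worst case.

The constants have not been optimized, and no numerical performance is claimed. It remains open whether a deterministic algorithm achieves a comparable bound, and whether the factor $m^2$ can be reduced.

## References

1. Aldous, D., Vazirani, U.: "Go with the winners" algorithms. In: Proc. 35th IEEE FOCS, pp. 492–501 (1994)
2. Alshahrani, M.: Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324 (2026)
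3. Ararat, Ç., Ulus, F., Umer, M.: Convergence analysis of a norm minimization-based convex vector optimization algorithm. SIAM J. Optim. **34**, 2700–2728 (2024)
4. Benson, H.P.: An outcome space branch and bound-outer approximation algorithm for convex multiplicative programming. J. Global Optim. **15**, 315–342 (1999)
5. Bhattacharyya, C., Kannan, R., Kumar, A.: Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371 (2023)
6. Bökler, F., Mutzel, P.: Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In: Algorithms – ESA 2015, LNCS 9294, pp. 288–299. Springer (2015)
7. Del Moral, P.: Feynman–Kac Formulae. Springer, New York (2004)
8. Del Moral, P., Doucet, A., Jasra, A.: Sequential Monte Carlo samplers. J. R. Stat. Soc. B **68**, 411–436 (2006)
9. Ge, R., Lee, H., Risteski, A.: Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. arXiv:1710.02736 (2017)
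10. Goyal, V., Ravi, R.: An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. Oper. Res. Lett. **41**, 191–196 (2013)
11. Han, R., Iyer, G., Slepčev, D.: Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo. arXiv:2508.02763 (2025)
12. Jiao, H., Wang, W., Yin, J., Shang, Y.: Image space branch-reduction-bound algorithm for globally minimizing a class of multiplicative problems. RAIRO Oper. Res. **56**, 1533–1552 (2022)
13. Kalai, A.T., Vempala, S.: Simulated annealing for convex optimization. Math. Oper. Res. **31**, 253–266 (2006)
14. Katoh, N., Ibaraki, T.: A parametric characterization and an $\epsilon$-approximation scheme for the minimization of a quasiconcave program. Discrete Appl. Math. **17**, 39–66 (1987)
15. Kelner, J.A., Nikolova, E.: On the hardness and smoothed complexity of quasi-concave minimization. In: Proc. 48th IEEE FOCS, pp. 472–482 (2007)
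16. Kuno, T., Yajima, Y., Konno, H.: An outer approximation method for minimizing the product of several convex functions on a convex set. J. Global Optim. **3**, 325–335 (1993)
17. Mathews, J., Schmidler, S.C.: Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672 (2022)
18. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Global Optim. **9**, 113–119 (1996)
19. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)
20. Oliveira, R.M., Ferreira, P.A.V.: A convex analysis approach for convex multiplicative programming. J. Global Optim. **41**, 579–592 (2008)
21. Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)
22. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
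23. Shao, L., Ehrgott, M.: An objective space cut and bound algorithm for convex multiplicative programmes. J. Global Optim. **58**, 711–728 (2014)
24. Yao, A.C.-C.: Probabilistic computations: toward a unified measure of complexity. In: Proc. 18th IEEE FOCS, pp. 222–227 (1977)
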